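# Optimal moment exponents for Gaussian concentration in probabilistic cellular automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider translation-invariant probabilistic cellular automata (PCA) on $\{-1,+1\}^{\mathbb Z^d}$, of possibly infinite range, whose local rule has Fourier coefficients $r_A$. We ask for which $\alpha$ the smallness of $\sum_A\max(1,|A|)^\alpha|r_A|$ forces Gaussian concentration bounds (GCB). Chazottes, Redig and Ugalde proved that $\alpha=1$ suffices for GCB of the stationary measure, for GCB of the stationary space-time measure, and for conservation of GCB. We show that, in every dimension, the optimal exponents for these three properties are $0$, $1/2$ and $1$. In particular, there are infinite-range PCA with transition probabilities arbitrarily close to $1/2$ whose unique stationary measure is i.i.d. and whose stationary space-time measure satisfies no GCB.

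## 1 Introduction

This paper is about how weak an interaction must be for a stochastic dynamics to produce concentration of measure. A Gaussian concentration bound says that every local function has sub-Gaussian fluctuations, controlled by the squares of its single-site oscillations. For product measures this is McDiarmid's inequality [2]. For dependent spins it is usually derived from a condition of Dobrushin type, which asks that the total influence of one spin on the others be small [12, 13].

In a PCA all spins are updated simultaneously and independently. Given the configuration $\eta$, the new spin at $x$ has mean $\sum_A r_A\prod_{y\in A+x}\eta_y$. Chazottes, Redig and Ugalde [4] studied GCB under the condition
$$\kappa:=\Big(\sum_A|A|\,|r_A|\Big)^2<1 .$$
They proved that GCB is conserved in time, that the stationary measure satisfies GCB, and that so does its space-time measure. All three results rest on the first moment of $|A|$. To find out how far this can be relaxed, put
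$$M_\alpha=\sum_A\langle A\rangle^\alpha|r_A|,\qquad \langle A\rangle=\max(1,|A|).$$
We answer the following questions.

1. *Stationary measures.* For which $\alpha$ does a small $M_\alpha$ imply GCB for the stationary measures? Exactly for $\alpha\ge0$. The condition $M_0\le1/100$ suffices, whatever the sizes and shapes of the sets $A$.
2. *Space-time measures.* For which $\alpha$ does it imply GCB for the stationary space-time measures? Exactly for $\alpha\ge1/2$. The condition $M_{1/2}<1/2$ suffices, and the weight $\sqrt{|A|}$ cannot be replaced by one of smaller order than $\sqrt{|A|/\log|A|}$.
3. *Conservation.* For which $\alpha$ does it imply that GCB is conserved from every initial measure? Exactly for $\alpha\ge1$. Here the exponent in [4] is optimal.

In [4, Remark 3.2] it is left open whether a stationary measure can satisfy GCB while its space-time measure does not. Our first example shows that, with infinite range, this happens at arbitrarily high noise and for an i.i.d. stationary measure. In [4, Remark 4.1] the authors ask whether space-time GCB can hold when $\kappa\ge1$. Theorem 4.1 gives it, with a bounded constant, for a class containing PCA with arbitrarily large or infinite $\kappa$.

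Two later papers are close to our subject. Chazottes, Gallo and Takahashi [3] obtain GCB for finitary codings of i.i.d. fields, including limit measures of certain PCA, under moment conditions on the coding volume. Our conditions place no restriction on the diameters of the sets $A$. Marcovici and Taati [15] prove exponential ergodicity for finite-range, positive-rate PCA with an i.i.d. stationary measure. Our first example shows that, in infinite range, positive rates, an i.i.d. stationary measure and exponential ergodicity together do not give space-time GCB.

*Organization of the paper.* Section 2 contains the definitions and the main statement. Section 3 treats the stationary measure, by counting linear relations between translates of finite sets. Section 4 treats the space-time measure, by an entropy contraction. Section 5 gives the two examples which show that the exponents $1/2$ and $1$ cannot be lowered.

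## 2 Setting and basic notions

### 2.1 Configurations and Gaussian concentration

We work on $\Omega_S=\{-1,+1\}^{\mathbb Z^d}$ and $\Omega_{ST}=\{-1,+1\}^{\mathbb Z^d\times\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$. A function is *local* if it depends on finitely many spins. We write $\sigma^{(v)}$ for $\sigma$ flipped at the site $v$, and
$$\delta_vf=\sup_\sigma|f(\sigma^{(v)})-f(\sigma)|,\qquad\|\delta f\|_2^2=\sum_v(\delta_vf)^2 .$$
For a finite set $A$ we put $\sigma_A=\prod_{v\in A}\sigma_v$.

**Definition 2.1.** A probability measure $\mu$ satisfies $\mathrm{GCB}(C)$ if, for every local $f$,
$$\log\int e^{f-\int f d\mu}\,d\mu\le\frac C2\|\delta f\|_2^2 .$$
It satisfies GCB if this holds for some finite $C$.

Product measures satisfy $\mathrm{GCB}(1/4)$. The property $\mathrm{GCB}(C)$ passes to weak limits and implies $\mathrm{Var}_\mu f\le C\|\delta f\|_2^2$.

### 2.2 Entropy

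On a finite set, $H(\gamma|\pi)$ denotes relative entropy. We use its chain rule, its convexity, its decrease under maps, Pinsker's inequality $\|\gamma-\pi\|_{TV}\le\sqrt{H(\gamma|\pi)/2}$, and the formula
$$\log\int e^g\,d\pi=\sup_\gamma\Big\{\int g\,d\gamma-H(\gamma|\pi)\Big\}.\tag{1}$$
For $\Phi>0$ let $\mathrm{Ent}\,\Phi=\mathbb E[\Phi\log\Phi]-\mathbb E\Phi\log\mathbb E\Phi$. We need the following facts from [2, Chapters 4 and 6].

- **(E1)** Under a product measure, $\mathrm{Ent}\,\Phi\le\sum_v\mathbb E\,\mathrm{Ent}_v\Phi$, where $\mathrm{Ent}_v$ acts on coordinate $v$ alone.
- **(E2)** $\mathrm{Ent}\,\Phi\le\mathbb E[\Phi\log(\Phi/u)-\Phi+u]$ for every constant $u>0$.
- **(E3)** If $g$ is a function of independent variables, with oscillation at most $c_j$ in the $j$-th, then $\mathrm{Ent}\,e^g\le\frac18\sum_jc_j^2\;\mathbb Ee^g$.
- **(E4)** (Herbst) If $\mathrm{Ent}\,e^{\lambda f}\le c\lambda^2\,\mathbb Ee^{\lambda f}$ for all $\lambda>0$, then $\log\mathbb Ee^{f-\mathbb Ef}\le c$.

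### 2.3 Probabilistic cellular automata

The framework is that of [4, 14]. A PCA is given by real numbers $r_A$, indexed by the finite subsets of $\mathbb Z^d$, such that $M_0<\infty$ and the functions
$$h_x(\eta)=\sum_Ar_A\,\eta_{A+x}$$
take values in $[-1,1]$. Given $\sigma_t=\eta$, the spins $\sigma_{x,t+1}$ are independent with means $h_x(\eta)$. We denote by $P$ the transition operator, and by $\mathbb P_\mu$ the law on $\Omega_{ST}$ of the process started from $\mu$. We write $\mathbb P_\eta$ when $\mu=\delta_\eta$.

By [4, Theorem 3.1], if $\kappa<\infty$ then
$$\mu\text{ satisfies }\mathrm{GCB}(C)\ \Longrightarrow\ \mu P\text{ satisfies }\mathrm{GCB}(\tfrac14+\kappa C).\tag{2}$$
The next lemma is a classical duality argument; compare [11].

**Lemma 2.1.** *If $M_0<1$, there is a unique stationary measure $\nu$. For every $\mu$ and every finite $B$,*
$$\Big|\int\sigma_B\,d(\mu P^n)-\int\sigma_B\,d\nu\Big|\le2M_0^n .$$

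*Proof.* For an absolutely convergent series $g=\sum_B\hat g(B)\sigma_B$, put $[g]=\sum_{B\ne\emptyset}|\hat g(B)|$. Since $P\sigma_B=\prod_{x\in B}h_x$, we have $[Pg]\le M_0[g]$. The oscillation of $P^n\sigma_B$ is therefore at most $2M_0^n$. A stationary measure exists by compactness, and the claims follow. ∎

**Remark 2.1 (Truncation).** Suppose $M_0<1$, and keep only a finite, growing family of the coefficients. This does not increase any $M_\alpha$. The truncated $h_x$ converge uniformly, so the truncated operators satisfy $P_kg\to Pg$ uniformly for each continuous $g$. Hence the path measures from a fixed initial measure converge weakly. To prove a bound for them with a uniform constant, we may therefore assume that finitely many $r_A$ are non-zero.

### 2.4 The three exponents

We say that a property *holds at exponent* $\alpha\in\mathbb R$ if there is $\varepsilon>0$ such that every PCA with $M_\alpha\le\varepsilon$ has it.

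**Theorem 2.1.** *Let $d\ge1$.*

*(a) The property "every stationary measure satisfies GCB" holds at exponent $\alpha$ if and only if $\alpha\ge0$.*

*(b) The property "$\mathbb P_\nu$ satisfies GCB for every stationary $\nu$" holds at exponent $\alpha$ if and only if $\alpha\ge1/2$.*

*(c) The property "$\mu P$ satisfies GCB whenever $\mu$ does" holds at exponent $\alpha$ if and only if $\alpha\ge1$.*

The proof is completed in Section 5.2.

## 3 GCB of the stationary measure

When $M_0$ is small, most spins are fresh coins and the others are parities of earlier spins. One spin may enter infinitely many parities. However, dependence within a single time layer arises only when several parities cancel. We first show that translation invariance limits the number of such cancellations.

### 3.1 Counting linear relations

Identify finite subsets of $\mathbb Z^D$ with vectors over $\mathbb F_2$, addition being symmetric difference. Fix non-empty finite sets $a_1,\dots,a_k\subset\mathbb Z^D$ and weights $q_1,\dots,q_k\ge0$. For an index $i=(j,x)$ with $x\in\mathbb Z^D$, let $a_i$ be the translate of $a_j$ by $x$, and let $q_i=q_j$. For a finite set $T$ of indices put
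$$a(T)=\sum_{i\in T}a_i,\qquad q^T=\prod_{i\in T}q_i .$$
Call $T$ *independent* if $(a_i)_{i\in T}$ is linearly independent.

**Lemma 3.1.** *If $q_1+\dots+q_k\le1/4$, then for every vector $u\ne0$,*
$$\sum_{T\text{ independent},\ a(T)=u}q^T\le\frac12 .$$

The first step of the proof is a rank count, in the spirit of the area theorem for erasure channels [17].

*Proof.* Order $\mathbb Z^D$ lexicographically. For a subspace $E$, let $\mathrm{Lead}(E)$ be the set of maxima of its non-zero vectors. Vectors with distinct maxima are linearly independent, so $|\mathrm{Lead}(E)|\le\dim E$.

Let $S$ contain each index $i$ independently with probability $2q_i$, and let $W$ be the span of $(a_i)_{i\in S}$. We claim that
$$\Pr(y\in\mathrm{Lead}(W))\le\tfrac12\quad\text{for all }y.\tag{3}$$
Let $C_n=[-n,n]^D\cap\mathbb Z^D$. Let $E_n(y)$ be the event that $y$ is the maximum of a vector generated by the indices $(j,x)\in S$ with $x\in y+C_n$. Its probability does not depend on $y$. The number of $y\in C_R$ for which it occurs is at most the number of $(j,x)\in S$ with $x\in C_{R+n}$. Hence $|C_R|\Pr(E_n(0))\le\frac12|C_{R+n}|$. Letting $R\to\infty$ and then $n\to\infty$ gives (3).

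The events $\{y\notin\mathrm{Lead}(W)\}$ are decreasing in $S$. If they occur for all $y\in\mathrm{Lead}(E)$, then $W\cap E=\{0\}$. Harris' inequality [10] thus gives, for every fixed finite-dimensional $E$,
$$\Pr(W\cap E=\{0\})\ge2^{-\dim E}.\tag{4}$$

For an independent $T$ with $a(T)=u$, let $G_T$ be the event that $T\subset S$ and that the spans of $T$ and $S\setminus T$ meet only in $0$. These two requirements concern disjoint sets of indices. By (4),
$$\Pr(G_T)\ge2^{|T|}q^T\,2^{-|T|}=q^T.$$
On $G_T\cap G_{T'}$ the vector $a(T\setminus T')=a(T'\setminus T)$ lies in both of these spans, so it vanishes. Independence then forces $T=T'$. The events $G_T$ are therefore disjoint. Each of them implies $\max u\in\mathrm{Lead}(W)$, and (3) concludes the proof. ∎

### 3.2 Concentration without a moment condition

**Theorem 3.1.** *If $M_0\le1/100$, the unique stationary measure satisfies $\mathrm{GCB}(1/2)$.*

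*Proof.* By Lemma 2.1 it suffices to treat the law at time $n\ge1$ of the process started from fair coins. By Remark 2.1 we assume that finitely many $r_A$ are non-zero, and only these sets $A$ are considered. Let $f$ be a local function of $\sigma_n$. We restrict the process to the finitely many space-time sites that can influence $f$.

**Step 1: random constraints.** Give each site $v=(x,t)$ with $t\ge1$ an independent label $\omega_v$. It equals $A$ with probability $|r_A|$ and $*$ with probability $1-M_0$. If $\omega_v=*$ or $t=0$, let $\sigma_v$ be a fresh fair coin. If $\omega_v=A$, define $\sigma_v$ by
$$\sigma_v\,\sigma_{(A+x)\times\{t-1\}}=\operatorname{sgn}r_A .$$
This generates the PCA. We call this equation the *constraint* $i=(v,A)$, and let $S=S(\omega)$ be the set of constraints in force. Given $\omega$, the spins are uniform on the solutions of $S$.

Let $a_i$ be the set of sites of time less than $n$ that occur in constraint $i$. A *circuit* is a minimal non-empty set $T$ of constraints with $a(T)=0$. Let $\mu_\omega$ be the conditional law of the spins at time $n$. Eliminating the earlier spins shows that $\mu_\omega$ is uniform on the solutions of the equations obtained by multiplying together the constraints in $T$, for those $T\subset S$ with $a(T)=0$. Each such $T$ is a disjoint union of circuits, so the circuits suffice.

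Being equal or lying in a common circuit within $S$ is an equivalence relation on $S$. Its classes are the components of a matroid [19, Section 4.1]. Each site carries at most one constraint of $S$. Hence $\mu_\omega$ is a product over the classes and over the time-$n$ sites labelled $*$.

Put $c_i=\delta_xf$ if $i$ sits at $(x,n)$, put $c_i=0$ if it sits at an earlier time, and let $c(T)=\sum_{i\in T}c_i$. Let $\mathcal T_i$ consist of $\{i\}$ and all circuits containing $i$, and set
$$Y_i(\omega)=\sum_{T\in\mathcal T_i}\mathbf 1\{T\setminus\{i\}\subset S\}\,c(T).$$
The class $K$ of $i$ in $S\cup\{i\}$ satisfies $c(K)\le Y_i$.

**Step 2: the entropy estimate.** Fix $\lambda>0$ and let $\Phi(\omega)=\int e^{\lambda f}d\mu_\omega$. Suppose $\omega_v=*$, and let $\omega^i$ be obtained by putting $i=(v,A)$ in force. Then
$$\Phi(\omega^i)\le2\Phi(\omega),\qquad\Big|\log\frac{\Phi(\omega^i)}{\Phi(\omega)}\Big|\le\lambda Y_i(\omega).\tag{5}$$
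The first bound holds because adding $i$ amounts to conditioning on an event of probability $1/2$. The second holds because $\mu_\omega$ and $\mu_{\omega^i}$ have the same marginal outside the sites of the class of $i$ in $S\cup\{i\}$.

Let $Q$ be the law of $\omega$ tilted by $\Phi/\mathbb E\Phi$, and put $q_i=q_A=2|r_A|/(1-M_0)$. By (5), the $Q$-probability that $\omega_v=A$, given all other labels, is at most $q_A$. As in the usual comparison of random-cluster measures with percolation [9], it follows that
$$Q(T\subset S)\le q^T\quad\text{for all }T.\tag{6}$$

We have $\mathrm{Ent}\,e^{\lambda f}=\mathbb E\,\mathrm{Ent}_{\mu_\omega}e^{\lambda f}+\mathrm{Ent}\,\Phi$. By (E3) and the product structure of $\mu_\omega$,
$$\mathrm{Ent}_{\mu_\omega}e^{\lambda f}\le\frac{\lambda^2}8\,\Phi(\omega)\Big(\|\delta f\|_2^2+\sum_{i\in S}Y_i^2\Big).$$
For $\mathrm{Ent}\,\Phi$ we use (E1), and then (E2) with $u$ the value of $\Phi$ at $\omega_v=*$. Since $se^s-e^s+1\le s^2$ for $s\le\log2$, (5) gives
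$$\mathrm{Ent}\,\Phi\le\lambda^2\sum_{i=(v,A)}\frac{q_i}2\,\mathbb E\big[\mathbf 1\{\omega_v=*\}\,\Phi\,Y_i^2\big].$$
Expanding the squares and using (6), we obtain
$$\frac{\mathrm{Ent}\,e^{\lambda f}}{\mathbb Ee^{\lambda f}}\le\lambda^2\Big(\frac18\|\delta f\|_2^2+\frac58V\Big),\qquad V=\sum_i\sum_{T,T'\in\mathcal T_i}q^{T\cup T'}c(T)c(T').\tag{7}$$

**Step 3: the bound on $V$.** The vector $a_i$ is a translate of $\{(0,0)\}\cup(A\times\{-1\})$ if $i$ sits before time $n$. It is a translate of $A\times\{-1\}$ if $i$ sits at time $n$. Give both shapes the weight $5q_A$, and discard the empty shape, which occurs in no independent set. Since $\sum_Aq_A\le1/40$, Lemma 3.1 applies in $\mathbb Z^{d+1}$ and gives
$$\sum_{T\text{ independent},\ a(T)=u}5^{|T|}q^T\le\frac12\qquad(u\ne0).\tag{8}$$

Fix $i$ and $T\in\mathcal T_i$. We claim that
$$\sum_{T'\in\mathcal T_i}q^{T'\setminus T}\le2^{|T|}.$$
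The only $T'\subset T$ are $\{i\}$ and $T$, and they contribute at most $2^{|T|-1}$. For any other $T'$, the set $T'\setminus T$ is a non-empty proper subset of a circuit. It is thus independent, with non-zero sum $a(T\cap T')$. There are at most $2^{|T|-1}$ choices of $T\cap T'$, and by (8) each contributes at most $1/2$. This proves the claim.

Now use $2c(T)c(T')\le c(T)^2+c(T')^2$, then Cauchy–Schwarz and $k^22^k\le5^k$. With $T$ running over singletons and circuits,
$$V\le\sum_T|T|\,2^{|T|}q^Tc(T)^2\le\sum_jc_j^2\sum_{T\in\mathcal T_j}5^{|T|}q^T .$$
Applying (8) to $T\setminus\{j\}$ bounds the inner sum by $5q_j(1+\frac12)$. Hence $V\le\frac3{16}\|\delta f\|_2^2$. The right side of (7) is then at most $\frac14\lambda^2\|\delta f\|_2^2$, and (E4) finishes the proof. ∎

## 4 GCB of the space-time measure

A function of the whole trajectory sees both a spin and the parities that it enters. We will flip a spin while keeping the next time layer fixed. The resulting change of measure is governed by a sum of squares, which explains the exponent $1/2$.

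### 4.1 A sweep that contracts entropy

**Lemma 4.1.** *Let $\pi=\bigotimes_y\pi_y$ be a positive product probability on $\{-1,+1\}^k$, and $\rho$ a positive probability on a finite set $\mathcal X$. Let $\theta_1,\dots,\theta_k$ be involutions of $\mathcal X$ with $\|\rho-\rho\circ\theta_y\|_{TV}\le m$. For every probability $\gamma$ on $\{-1,+1\}^k$ there is a probability $Q$ on $\{-1,+1\}^k\times\mathcal X$ with the following properties.*

*(i) $H(Q|\pi\otimes\rho)\le m\,H(\gamma|\pi)$.*

*(ii) If $|g(s^{(y)},\theta_y\xi)-g(s,\xi)|\le c_y$ for all $s,\xi,y$, then*
$$\Big|\int g\,d(\gamma\otimes\rho)-\int g\,dQ\Big|\le\|c\|_2\sqrt{H(\gamma|\pi)/2}.$$

Part (i) adapts the standard chain-rule proof that independent noise contracts entropy (see [15, Proposition 3.4]). Part (ii) uses the idea of Otto and Villani [18] of bounding transport by dissipated entropy.

*Proof.* Put $\beta_y(1|\xi)=\min\{1,\rho(\theta_y\xi)/\rho(\xi)\}$ and $\beta_y(0|\xi)=1-\beta_y(1|\xi)$. The function $\rho(\xi)\beta_y(1|\xi)$ is $\theta_y$-invariant, and its sum is at least $1-m$.

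Take independent $s\sim\gamma$, $\tilde s\sim\pi$ and $\xi_0\sim\rho$. For $y=1,\dots,k$ in turn, draw $F_y$ from $\beta_y(\cdot|\xi_{y-1})$ and update as follows.

- Put $s'_y=\tilde s_y$ if $F_y=1$, and $s'_y=s_y$ otherwise.
- Put $\xi_y=\theta_y\xi_{y-1}$ if $s'_y\ne s_y$, and $\xi_y=\xi_{y-1}$ otherwise.

Let $Q$ be the law of $(s',\xi_k)$.

(i) At every step, $\rho(\xi_{y-1})\beta_y(F_y|\xi_{y-1})=\rho(\xi_y)\beta_y(F_y|\xi_y)$. Also, $\xi_y$ is a function of
$$\mathcal G_y=\big(\xi_k,\ (s_z,\tilde s_z,F_z)_{z>y}\big).$$
So the joint law of $(s,\tilde s,F,\xi_k)$ is
$$\gamma(s)\,\pi(\tilde s)\,\rho(\xi_k)\prod_y\beta_y(F_y|\xi_y).\tag{9}$$
Summing over $F_1,F_2,\dots,F_k$, in this order, shows that $\xi_k$ has law $\rho$ and is independent of $s$. The same argument applies to the sweep stopped at step $y-1$. Hence $\Pr(F_y=0\mid s)\le m$.

If we sum (9) over $F_1,\dots,F_{y-1}$ only, the remaining factors $\beta_z$ do not involve $(s_j,\tilde s_j)_{j\le y}$. Thus, given $(\mathcal G_y,F_y)$, the spin $s'_y$ has law $\pi_y$ if $F_y=1$. If $F_y=0$, it has the conditional law $\gamma_y(\cdot|s_{>y})$ of $s_y$ given $s_{>y}$. Since $(\xi_k,s'_{>y})$ is a function of $\mathcal G_y$, the chain rule and convexity give
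$$H(Q|\pi\otimes\rho)\le\sum_y\mathbb E\Big[\mathbf 1\{F_y=0\}\,H\big(\gamma_y(\cdot|s_{>y})\,\big|\,\pi_y\big)\Big]\le m\,H(\gamma|\pi).$$

(ii) Let $Q_y$ be the law of the current state $((s'_{\le y},s_{>y}),\xi_y)$. Put
$$\Delta_y=H(Q_{y-1}|\pi\otimes\rho)-H(Q_y|\pi\otimes\rho).$$
Adjoin $F_y$ to the state, with reference law $\Pi(s,\xi,F)=\pi(s)\rho(\xi)\beta_y(F|\xi)$. Partition the enlarged space into the pairs $\{(s,\xi,1),(s^{(y)},\theta_y\xi,1)\}$ and the singletons with $F=0$. Step $y$ resamples the state within its cell, according to $\Pi$ conditioned on that cell.

Let $R$ and $R'$ be the enlarged laws before and after this resampling. Then
$$H(Q_{y-1}|\pi\otimes\rho)=H(R|\Pi)=H(R|R')+H(R'|\Pi)\ge H(R|R')+H(Q_y|\pi\otimes\rho).$$
The laws $R$ and $R'$ give each cell the same mass, and $g$ varies by at most $c_y$ on a cell. By Pinsker's inequality,
$$\Big|\int g\,dQ_{y-1}-\int g\,dQ_y\Big|\le c_y\sqrt{\Delta_y/2}.$$
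Since $\sum_y\Delta_y\le H(\gamma|\pi)$, Cauchy–Schwarz gives (ii). ∎

### 4.2 Concentration under a square-root moment

**Theorem 4.1.** *Suppose $m:=M_{1/2}<1/2$, and let $\nu$ be the unique stationary measure. Then $\mathbb P_\nu$, and $\mathbb P_\eta$ for every $\eta\in\Omega_S$, satisfy $\mathrm{GCB}(C)$ with*
$$C=\frac1{4\,(1-\sqrt{2m})^2}.$$

*Proof.* By Lemma 2.1, the time shifts of $\mathbb P_\eta$ converge weakly to $\mathbb P_\nu$. So it suffices to treat $\mathbb P_\eta$. We may assume that $m>0$ and that finitely many $r_A$ are non-zero. Only these sets $A$ are considered.

Let $f$ be local and depend on times up to $n$. Choose finite sets $\Lambda_1,\dots,\Lambda_n$ such that $\Lambda_t$ contains the sites on which $f$ depends at time $t$, and $A+x\subset\Lambda_t$ for all $A$ and all $x\in\Lambda_{t+1}$. Put $\Lambda_{n+1}=\emptyset$. The restrictions $X_t$ of $\sigma_t$ to $\Lambda_t$ form a finite Markov chain. Let
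$$f_t=\mathbb E[f\mid X_1,\dots,X_t],\qquad D_t^2=\sum_x(\delta_{(x,t)}f)^2 .$$
Given a past $x_{<t}$, the law $\pi$ of $X_t$ is a positive product measure. Let $K_t\ge0$ be the least constant such that, for all pasts and all probabilities $\gamma$,
$$\int f_t(x_{<t},\cdot)\,d(\gamma-\pi)\le K_t\sqrt{H(\gamma|\pi)}.$$
It is finite by Pinsker's inequality, and $K_{n+1}=0$. We will prove that
$$K_t\le\frac{D_t}{\sqrt2}+\sqrt{m\,(K_t^2+K_{t+1}^2)}\qquad(1\le t\le n).\tag{10}$$

**Step 1: weak parities.** Write $r_A=p_Ab_A$, where
$$p_A=\frac{|r_A|\langle A\rangle^{1/2}}m,\qquad b_A=\frac{m\operatorname{sgn}r_A}{\langle A\rangle^{1/2}}.$$
The $p_A$ sum to one. Independently for each $x\in\Lambda_{t+1}$, choose a set $A_x$ with law $p$, and then a sign $\zeta_x$ with mean $b_{A_x}$. Let $\rho$ be the law of $\xi=(A_x,\zeta_x)_x$. Given $X_t=s$, the next layer has the law of
$$\Psi(s,\xi)=(\zeta_x\,s_{A_x+x})_{x\in\Lambda_{t+1}}.$$
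For $y\in\Lambda_t$, let $\theta_y$ reverse those $\zeta_x$ for which $y\in A_x+x$. Then
$$\Psi(s^{(y)},\theta_y\xi)=\Psi(s,\xi).\tag{11}$$

Signs of means $b$ and $-b$ have Hellinger affinity $\sqrt{1-b^2}$. Affinities multiply over products, and two laws of affinity $a$ are at total variation distance at most $\sqrt{1-a^2}$. Conditioning on the sets $A_x$ and using Jensen's inequality, we get
$$\|\rho-\rho\circ\theta_y\|_{TV}\le\mathbb E\Big[\Big(\sum_{x:\,y\in A_x+x}b_{A_x}^2\Big)^{1/2}\Big]\le\Big(\sum_A|A|\,p_Ab_A^2\Big)^{1/2}\le m .$$

**Step 2: proof of (10).** Fix a past and a probability $\gamma$. Put $H=H(\gamma|\pi)$ and
$$g(s,\xi)=f_{t+1}(x_{<t},s,\Psi(s,\xi)).$$
Then $\int g(s,\cdot)\,d\rho=f_t(x_{<t},s)$. By (11) and the Markov property, $g$ satisfies the hypothesis of Lemma 4.1(ii) with $c_y=\delta_{(y,t)}f$.

Let $Q$ be given by that lemma, and let $\gamma'$ be its first marginal. Put
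$$H_1=H(\gamma'|\pi),\qquad H_2=\int H(Q(\cdot|s)\,|\,\rho)\,d\gamma'(s).$$
By the chain rule, $H_1+H_2\le mH$. We decompose
$$\int f_t\,d(\gamma-\pi)=\int g\,d(\gamma\otimes\rho-Q)+\int g\,d(Q-\gamma'\otimes\rho)+\int f_t\,d(\gamma'-\pi).$$
The first term is at most $D_t\sqrt{H/2}$, and the third is at most $K_t\sqrt{H_1}$. For the second, fix $s$ and push $Q(\cdot|s)$ and $\rho$ forward by $\Psi(s,\cdot)$. This does not increase relative entropy. The definition of $K_{t+1}$ and Jensen's inequality then bound the second term by $K_{t+1}\sqrt{H_2}$. Cauchy–Schwarz yields (10).

**Step 3: conclusion.** By (10) and Minkowski's inequality,
$$\|K\|_2\le\|\delta f\|_2/\sqrt2+\sqrt{2m}\,\|K\|_2 .$$
By (1), $\log\mathbb E[e^{f_t-f_{t-1}}\mid X_{<t}]\le\sup_{H\ge0}(K_t\sqrt H-H)=K_t^2/4$. Therefore
$$\log\mathbb Ee^{f-\mathbb Ef}\le\frac{\|K\|_2^2}4\le\frac{\|\delta f\|_2^2}{8(1-\sqrt{2m})^2}.\qquad∎$$

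**Remark 4.1.** Take $h_x(\eta)=\eta_{A+x}/(4\sqrt N)$ with $|A|=N$. This finite-range PCA has $\kappa=N/16$, while $\mathbb P_\nu$ satisfies $\mathrm{GCB}(3)$ for every $A$.

## 5 Optimality of the exponents

### 5.1 Two examples

#### Example 1: an i.i.d. stationary measure without space-time GCB

Here the configuration at time $1$ holds many very noisy parity checks on the configuration at time $0$. The checks force typical pairs with different magnetizations to be far apart. This is a translation-invariant version of the clustering known for parity-check codes and mean-field spin glasses [7, 8, 16], and the proof uses unique-neighbour expansion as in [20]. Clustering of codes has also been used in the ergodic theory of non-amenable groups [1].

**Theorem 5.1.** *Let $d\ge1$ and $\varepsilon\in(0,1)$. Let $w:\{1,2,\dots\}\to[1,\infty)$ satisfy*
$$\liminf_{N\to\infty}w(N)\sqrt{\frac{\log N}N}=0 .$$
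*There is an infinite-range PCA with $r_A\ge0$, $r_\emptyset=0$ and $\sum_{A\ne\emptyset}w(|A|)r_A\le\varepsilon$ such that:*

*(a) its unique stationary measure is the uniform product measure $\nu$;*

*(b) the law of $(\sigma_0,\sigma_1)$ under $\mathbb P_\nu$ satisfies no GCB.*

All its transition probabilities lie within $\varepsilon/2$ of $1/2$, and it is exponentially ergodic by Lemma 2.1.

*Proof.* We take $d=1$. In higher dimension we run independent copies on the lines parallel to the first axis.

**Step 1: construction.** For each $J\ge2$ we choose below an integer $N=N_J\ge J$. Put $n=JN$, take a prime $\ell\in[n,2n]$, and let $L=2\ell N$. Thus
$$N^2\le L\le4JN^2 .$$
By Erdős and Turán [6], the numbers $2\ell a+(a^2\bmod\ell)$, for $0\le a<\ell$, have pairwise distinct non-zero differences. Cut the first $n$ of them into $J$ consecutive groups of $N$, and translate each group so that its maximum is $0$. This gives distinct sets $A_1,\dots,A_J\subset(-L,0]$.

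Call the sets $A_j+x$ *checks*. Every site belongs to $n$ checks, and two distinct sites belong together to at most one check.

Give each of $A_1,\dots,A_J$ the coefficient
$$b=J\sqrt{\frac{32\log(4L)}N}.$$
We have $4L\le16N^3$. By the assumption on $w$, we can choose a strictly increasing sequence $N_J$ with $J\,b\,w(N_J)\le\varepsilon2^{-J}$. The PCA has these coefficients, for all $J\ge2$, and no others.

Every set with a non-zero coefficient has maximum $0$. So $h_x(\eta)$ is $\eta_x$ times a function of the spins to the left of $x$. For a finite non-empty $F$, integrating first over $\eta_{\max F}$ gives $\int\prod_{x\in F}h_x\,d\nu=0$. Thus $\nu P=\nu$, and Lemma 2.1 gives (a).

**Step 2: a typical event.** Fix a large $J$ and write $(\eta,\sigma)=(\sigma_0,\sigma_1)$. Consider the integer intervals
$$B=[1,L],\qquad X=[1,2L],\qquad I=(-L,2L].$$
A check $A_j+x$ that meets $B$ has $x\in X$ and lies in $I$. From now on, all events depend only on the $5L$ spins given by $\eta$ on $I$ and $\sigma$ on $X$.

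Let $\mathcal Z$ be the family of sets $z\subset I$ with $|z|\le n/2$ and $|z\cap B|\ge\sqrt L$. For $z\in\mathcal Z$, let $U=U(z)$ be the set of pairs $(j,x)$ such that $(A_j+x)\cap z$ is a single site and this site lies in $B$. Each site of $z\cap B$ belongs to at least $n-|z|$ checks that avoid the rest of $z$. Hence
$$|U|\ge nN/2.\tag{12}$$
Define
$$\Gamma_z(\eta,\sigma)=\sum_{(j,x)\in U}\sigma_x\,\eta_{A_j+x}.$$
We claim that, for all real $\lambda$,
$$\mathbb E\,e^{\lambda(\Gamma_z-b|U|)}\le e^{\lambda^2J^2|U|}.\tag{13}$$
Given $\eta$, the $\sigma_x$ are independent, and the squares of their coefficients in $\Gamma_z$ sum to at most $J|U|$. By Hoeffding's lemma, $\Gamma_z-\mathbb E[\Gamma_z|\eta]$ contributes a factor at most $e^{\lambda^2J|U|/2}$, uniformly in $\eta$. Next,
$$\mathbb E[\Gamma_z|\eta]-b|U|=\sum_{j=1}^J\sum_{A\ne A_j}\frac{r_A}J\cdot JZ_{j,A},\qquad Z_{j,A}=\sum_{x:\,(j,x)\in U}\eta_{(A\triangle A_j)+x}.$$
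The translates of a non-empty finite set are linearly independent over $\mathbb F_2$. So $Z_{j,A}$ is a sum of at most $|U|$ independent fair signs. The weights $r_A/J$ sum to at most one, and Jensen's inequality bounds this second contribution by $e^{\lambda^2J^2|U|/2}$. This proves (13).

By (12), (13) and the choice of $b$,
$$\mathbb P_\nu\big(\Gamma_z<\tfrac12b|U|\big)\le\exp\Big(-\frac{b^2|U|}{16J^2}\Big)\le(4L)^{-n}.$$
Moreover $|\mathcal Z|\le(4L)^{n/2}$. So the event
$$G=\{\Gamma_z\ge\tfrac12b|U(z)|\text{ for all }z\in\mathcal Z\}$$
has probability at least $1-(4L)^{-n/2}$. Put
$$G^\pm=G\cap\Big\{\pm\sum_{y\in B}\eta_y\ge\sqrt L\Big\}.$$
By the central limit theorem, both events have probability at least $1/10$ when $J$ is large.

**Step 3: separation.** We show that $G^+$ and $G^-$ are at Hamming distance at least $n/2$. Take $(\eta,\sigma)\in G^+$ and $(\eta',\sigma')\in G^-$. Let $z\subset I$ be the set where $\eta$ and $\eta'$ differ. Then $|z\cap B|\ge\sqrt L$.

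If $|z|>n/2$, there is nothing to prove. Otherwise $z\in\mathcal Z$. Each check counted in $U(z)$ contains exactly one site of $z$, so
$$\Gamma_z(\eta,\sigma)-\Gamma_z(\eta,\sigma')=\Gamma_z(\eta,\sigma)+\Gamma_z(\eta',\sigma')\ge b|U|.$$
Flipping one $\sigma_x$ changes $\Gamma_z$ by at most $2J$. So $\sigma$ and $\sigma'$ differ in at least $bnN/(4J)\ge n/2$ sites of $X$.

**Step 4: failure of GCB.** Let $f$ be the Hamming distance to $G^-$, so that $\|\delta f\|_2^2\le5L$. If $\mathrm{GCB}(C)$ holds with $C>0$, then for $\lambda>0$,
$$\tfrac1{100}\,e^{\lambda n/2}\le\mathbb Ee^{\lambda f}\;\mathbb Ee^{-\lambda f}\le e^{5CL\lambda^2}.$$
Taking $\lambda=n/(20CL)$ gives $n^2/(80CL)\le\log100<5$. Hence
$$C\ge\frac{n^2}{400L}\ge\frac J{1600}.$$
Since $J$ is arbitrarily large, (b) follows. ∎

**Remark 5.1.** Keeping a single large $J$ gives a finite-range PCA with $\sum_{A\ne\emptyset} w(|A|)r_A\le\varepsilon$ and an i.i.d. stationary measure, whose space-time constant is at least $J/1600$. So even among finite-range PCA, a small $M_\alpha$ with $\alpha<1/2$ gives no uniform bound on that constant. The scale $\sqrt{\log N/N}$ of the coefficient $b$ is also the scale at which the mean-field Ising $N$-spin glass is known to shatter [5].

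#### Example 2: loss of GCB in one step

The next result shows that, for non-negative coefficients, the factor $\kappa$ in (2) is optimal up to a constant. The initial measure is not translation invariant.

**Theorem 5.2.** *For each $d\ge1$ there is a measure $\mu$ on $\Omega_S$ satisfying $\mathrm{GCB}(1/2)$ with the following property. For every PCA with all $r_A\ge0$, if $\mu P$ satisfies $\mathrm{GCB}(C)$ then $C\ge\kappa/4$. In particular, such a PCA conserves GCB if and only if $\kappa<\infty$.*

*Proof.* Take disjoint cubes $B_k$ with volumes $L_k\ge4$ tending to infinity, and put $u_k=L_k^{-1/2}$. Let $\chi_k\in\{0,1\}$ be independent fair bits. Given $\chi$, let the spins $\eta_y$ be independent. A spin in $B_k$ equals $-1$ with probability $\chi_ku_k$, and all spins outside the cubes equal $+1$. Let $\mu$ be the law of $\eta$.

For local $f$, the oscillation of $\mathbb E[f|\chi]$ in $\chi_k$ is at most
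$$u_k\sum_{y\in B_k}\delta_yf\le\Big(\sum_{y\in B_k}(\delta_yf)^2\Big)^{1/2}.$$
Apply the product bound first given $\chi$, and then to $\chi$. This shows that $\mu$ satisfies $\mathrm{GCB}(1/2)$.

Now let $\sigma$ be the configuration one step later, and let $f_k=\sum_{x\in B_k}\sigma_x$. The difference $\Delta_k=\mathbb E[f_k|\chi_k=0]-\mathbb E[f_k|\chi_k=1]$ equals
$$\sum_Ar_A\sum_{x\in B_k}\Big(1-(1-2u_k)^{|(A+x)\cap B_k|}\Big)\,\mathbb E\,\eta_{(A+x)\setminus B_k}.$$
All terms are non-negative. For fixed $A$, there are $(1-o(1))L_k$ sites $x\in B_k$ with $A+x\subset B_k$. Each contributes $(2+o(1))u_k|A|$ to the inner sum. Fatou's lemma gives
$$\liminf_{k\to\infty}\Delta_k/\sqrt{L_k}\ge2\sqrt\kappa .$$
On the other hand, $\mathrm{GCB}(C)$ for $\mu P$ implies $\Delta_k^2/4\le\mathrm{Var}f_k\le4CL_k$. Hence $C\ge\kappa/4$. The last statement follows from this and (2). ∎

### 5.2 Proof of Theorem 2.1

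The quantity $M_\alpha$ is non-decreasing in $\alpha$. The three sufficiency statements therefore follow from Theorem 3.1, Theorem 4.1 and (2). It remains to prove necessity.

(a) Let $\alpha<0$ and take $h_x(\eta)=\eta_{A+x}$ with $|A|$ large, so that $M_\alpha=|A|^\alpha$ is small. The all-plus configuration and the uniform product measure are both stationary. Under their average, the variance of $\sum_{x\in\Lambda}\sigma_x$ is at least $|\Lambda|^2/4$. So this stationary measure satisfies no GCB.

(b) Let $\alpha<1/2$, and apply Theorem 5.1 with $w(N)=N^{\max(\alpha,0)}$.

(c) Let $\alpha<1$ and $\varepsilon\in(0,1)$. Take sets $A_k$, $k\ge1$, of increasing sizes $N_k$, with coefficients $\varepsilon2^{-k}N_k^{-\max(\alpha,0)}$. Then $M_0\le\varepsilon$ and $M_\alpha\le\varepsilon$. If $N_k$ grows fast enough, then $\kappa=\infty$, and Theorem 5.2 applies. ∎

**Remark 5.2.** We do not claim that the numerical thresholds $1/100$ and $1/2$ in Theorems 3.1 and 4.1 are optimal. In particular, we do not know whether $M_0<1$ implies GCB for the stationary measure. For the space-time measure, our results leave open the weights of order between $\sqrt{N/\log N}$ and $\sqrt N$.

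## References

[1] T. Austin, L. Bowen, C. Shriver. Algebraic dynamical systems from LDPC codes satisfy a strong negation of the weak Pinsker property. arXiv:2312.17387.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] J.-R. Chazottes, S. Gallo, D. Y. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

[4] J.-R. Chazottes, F. Redig, E. Ugalde. Gaussian concentration bounds for probabilistic cellular automata. arXiv preprint, July 2025.

[5] A. El Alaoui. Near-optimal shattering in the Ising pure p-spin and rarity of solutions returned by stable algorithms. Preprint, 2024.

[6] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. 16 (1941), 212–215.

[7] R. G. Gallager. *Low-Density Parity-Check Codes.* MIT Press, 1963.

[8] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. Proc. Natl. Acad. Sci. USA 118 (2021).

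[9] G. Grimmett. *The Random-Cluster Model.* Springer, 2006.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56 (1960), 13–20.

[11] R. Holley, D. Stroock. Dual processes and their application to infinite interacting systems. Adv. Math. 32 (1979), 149–174.

[12] A. Kontorovich, M. Raginsky. Concentration of measure without independence: a unified approach via the martingale method. arXiv:1602.00721.

[13] C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. Comm. Math. Phys. 239 (2003), 29–51.

[14] J. L. Lebowitz, C. Maes, E. R. Speer. Statistical mechanics of probabilistic cellular automata. J. Stat. Phys. 59 (1990), 117–170.

[15] I. Marcovici, S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904.

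[16] M. Mézard, A. Montanari. *Information, Physics, and Computation.* Oxford University Press, 2009.

[17] T. Richardson, R. Urbanke. *Modern Coding Theory.* Cambridge University Press, 2008.

[18] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173 (2000), 361–400.

[19] J. Oxley. *Matroid Theory*, second edition. Oxford University Press, 2011.

[20] M. Sipser, D. A. Spielman. Expander codes. IEEE Trans. Inform. Theory 42 (1996), 1710–1722.
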